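# The Complexity of Randomised Nash Equilibria in Turn-Based Reachability Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding whether a game on a finite graph has a Nash equilibrium in randomised strategies whose payoff meets given rational thresholds. Ummels and Wojtczak proved that this problem is not recursively enumerable for turn-based games with integer rewards on terminal states. We show that it is $\Sigma^1_1$-complete, and that it remains so if all rewards are 0 or 1, that is, for turn-based reachability games without chance moves. The lower bound holds for one fixed game, with a large but constant number of players, so that the thresholds are the only input. It also holds for subgame-perfect equilibria. Finally, we show that the problem stays undecidable for reachability games if only finite-state strategies are allowed.

## 1 Introduction

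Turn-based games on graphs model systems whose components act one at a time and pursue separate goals. In the simplest version there are no chance moves, and each player wants to reach her own set of target states. Such a game may have many Nash equilibria, so one asks for an equilibrium whose payoff lies between two given vectors. Following Ummels and Wojtczak [15], we call this decision problem NE.

The main theorem of [15] states that NE is not recursively enumerable for turn-based 14-player games in which rewards occur only on terminal states. The proof depends on intermediate rewards. A player may be offered the option of quitting for a moderate reward, and if she declines, her expected payoff must be at least that reward. These inequalities force the players to simulate a counter machine.

With rewards 0 and 1, the same options can be built from chance moves [16], and simultaneous moves also lead to undecidability [4]. If neither is available, the mechanism disappears: the payoff that a player can guarantee from any state is 0 or 1. We show that the problem is nevertheless undecidable, and we determine its degree. Our results, all for turn-based games without chance moves, are the following.

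1. NE is $\Sigma^1_1$-complete, both for terminal-reward games and for reachability games. In particular, it lies outside the arithmetical hierarchy.
2. There is a single reachability game for which it is $\Sigma^1_1$-complete to decide, given a rational vector $\bar x$, whether some Nash equilibrium has payoff $\ge\bar x$. The lower bound also holds for subgame-perfect equilibria.
3. In that game, some rational thresholds are met by an equilibrium, but by no hyperarithmetical one.
4. For another fixed reachability game, NE restricted to finite-state strategies is undecidable.

Thus we strengthen the theorem of [15] in the rewards, in the degree of undecidability, and by fixing the game. We do not retain its bound of 14 players. Our game has many more, and we place thresholds on many of them.

The only property of equilibria that our reduction exploits is that a player who randomises must be indifferent between the moves she uses (Section 3). We first simulate a counter machine by martingales that change one coordinate at a time and stop in a union of polytopes (Section 4). We then encode payoffs as positive semidefinite matrices (Section 5). The thresholds make a determinant inequality tight along every history of positive probability, and this forces an equilibrium to describe such a martingale (Section 6).

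### Related work

The closest results are the three just mentioned. Besides [15], NE is undecidable for turn-based stochastic games with ten players and rewards 0 and 1 [16], and for deterministic concurrent games with three players and rewards 0 and 1, by a theorem of Bouyer, Markey and Stan [4]. Brice [5, Section 10.1.2] gives a recent account of the turn-based case. We know of no earlier undecidability result for NE that does without general rewards, chance and concurrency at the same time.

Several restrictions of NE are decidable. For pure strategies in deterministic reachability games, the problem is NP-complete [3]. For stationary strategies in turn-based stochastic games, it is $\exists\mathbb R$-complete [7]. An approximate version for stopping games can be solved in exponential time [6].

We borrow a number of ideas. The indifferent auxiliary player and the encoding of a counter value $n$ by $2^{-n}$ come from [15, 16]. Recurrence is a standard source of $\Sigma^1_1$-hardness [8, 1]. Martingales with restricted directions, and their analysis by separately convex functions, go back to Aumann and Hart [2]; see also [14, 9]. Serre [13] showed that $\det^{1/(d-1)}$ is concave along singular directions and related the case of equality to cofactor matrices. Our Lemma 6 is a variant of this for hyperplanes, with a similar proof.

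## 2 Reachability Games

A *(turn-based) terminal-reward game* consists of

- a finite set $\Pi$ of players,
- a finite directed graph of states, one of which is initial,
- a controlling player for each state that has a successor,
- a rational reward for each player at each *terminal* state, i.e. each state without a successor.

A play starts in the initial state, and the controller of the current state picks the next one. If a terminal state is reached, each player receives her reward there. Infinite plays pay 0. Adding self-loops to the terminal states turns these into the turn-based terminal-reward games of [15].

A *reachability game* is a terminal-reward game with rewards in $\{0,1\}$. The *target* of a player is the set of terminal states where her reward is 1.

A *history* is a finite path from the initial state. A *strategy* of a player maps each history ending in one of her states to a probability distribution on the successors. It is *finite-state* if this distribution is determined by the state of a finite automaton that reads the history. A *profile* contains one strategy for each player, and its *payoff* is the vector of expected rewards.

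## 3 Nash Equilibria

A profile is a *Nash equilibrium* if no player can increase her expected reward by changing only her own strategy. It is *subgame-perfect* if this remains true after every history. The problem NE reads as follows.

> Given a game and vectors $\bar x,\bar y\in(\mathbb Q\cup\{\pm\infty\})^\Pi$, is there a Nash equilibrium whose payoff is $\ge\bar x$ and $\le\bar y$?

A set is in $\Sigma^1_1$ if it is definable by an existential quantifier over functions $\mathbb N\to\mathbb N$ followed by an arithmetical condition. Completeness refers to many-one reductions. We code a profile by rational approximations to its probabilities.

**Proposition 1.** *For terminal-reward games, being a Nash equilibrium with payoff between $\bar x$ and $\bar y$ is an arithmetical property of a profile. Hence NE is in $\Sigma^1_1$.*

*Proof.* Fix a profile and a player. Let $f_{n,k}(\tau)$ be her expected reward if she switches to $\tau$, where positive rewards count only within $n$ steps and negative rewards only within $k$ steps. Her true payoff is $\sup_n\inf_k f_{n,k}(\tau)$.

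Each $f_{n,k}$ is continuous on the compact space of her strategies, and these functions are non-increasing in $k$. So the supremum of her payoffs is $\sup_n\inf_k\max_\tau f_{n,k}(\tau)$. The maximum may be taken over the finitely many pure strategies on a finite tree, so it is computable from the profile. All required comparisons are therefore arithmetical. ∎

For the lower bound we isolate the indifference conditions. A *mixing graph* is a finite rooted directed graph with a set $\Omega$ of sinks, in which every other vertex $v$ has a *label* $E_v\subseteq\Omega$. We call $v$ *free* if $E_v=\emptyset$.

A *policy* assigns a distribution on successors to each path from the root that does not end in a sink. A path is *possible* if it has positive probability. The policy is *balanced* if a sink is reached almost surely and
$$\Pr(E_v\mid hv')=\Pr(E_v\mid h)$$
whenever $h$ ends in $v$ and $hv'$ is possible. An *outcome* is the distribution on $\Omega$ induced by a balanced policy. The continuation of a balanced policy after a possible path is again balanced.

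**Proposition 2.** *Let $H$ be a mixing graph and $U$ a rational matrix with columns indexed by $\Omega$. There are a reachability game $\mathcal G$ and a computable map $b\mapsto\bar x(b)$ on rational vectors such that the following are equivalent:*

1. *$H$ has an outcome $p$ with $Up=b$.*
2. *$\mathcal G$ has a subgame-perfect equilibrium with payoff $\ge\bar x(b)$.*
3. *$\mathcal G$ has a Nash equilibrium with payoff $\ge\bar x(b)$.*

*If 1 is witnessed by a policy with finitely many possible paths, the equilibrium can be chosen finite-state.*

*Proof.* We first replace $Up=b$ by conditions that prescribe the probabilities of sets of sinks. After scaling, the entries of $U$ are integers of absolute value at most some $K\ge1$. Add new sinks $\omega^+_j,\omega^-_j$ for $\omega\in\Omega$ and $1\le j\le K$, and a new free root with edges to these sinks and to the old root. Call the result $H'$ and its set of sinks $\Omega'$.

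Put $\theta=1/(1+K|\Omega|)$, and require of an outcome $q$ of $H'$ that
$$q(\Omega)=\theta,\qquad q(\{\omega,\omega_j^-\})=\theta,\qquad q(\{\omega_1^-,\omega_j^+\})=\theta$$
for all $\omega$ and $j$. The solutions correspond exactly to the outcomes $p$ of $H$, via $q(\omega)=q(\omega_j^+)=\theta p(\omega)$ and $q(\omega_j^-)=\theta(1-p(\omega))$. Row $i$ of $Up=b$ then says that
$$q\big(\{\omega_j^+:j\le U_{i\omega}\}\cup\{\omega_j^-:j\le -U_{i\omega}\}\big)=\theta\Big(b_i+\sum_{\omega:\,U_{i\omega}<0}|U_{i\omega}|\Big).$$
So we have finitely many conditions $q(F)=t$, in which the sets $F$ do not depend on $b$.

The game $\mathcal G$ is played on $H'$. Each non-sink $v$ is controlled by a player of its own, with target $E_v$. Each edge is subdivided by a state of player 0, who may either continue along the edge or move to a new terminal state $\bot$. The target of player 0 is empty, and $\bot$ lies in no target. For each condition $q(F)=t$ there are two more players, who control no state. They have targets $F$ and $\Omega'\setminus F$ and thresholds $t$ and $1-t$. All other thresholds are 0.

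(1 ⇒ 2) Let the players follow a balanced policy of $H'$ that satisfies the conditions, and let player 0 move to $\bot$ exactly when the path chosen so far is not possible. Player 0 has nothing to gain. After an impossible history, every other player receives 0 whatever she does.

Now fix a player other than 0. Assign to each possible history the conditional probability of her target, and assign 0 to all other histories. Since the policy is balanced, this is a nonnegative supermartingale under each of her strategies. It equals her reward when the play terminates. So she cannot gain after a possible history either. If there are finitely many possible paths, the profile needs only finite memory.

(2 ⇒ 3) This is immediate.

(3 ⇒ 1) The thresholds imply that $\Omega'$ is reached almost surely and that all conditions hold. If the induced policy were unbalanced at a path ending in $v$, the controller of $v$ would gain by choosing her best possible extension of that path with probability 1. ∎

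## 4 Axis Martingales

Let $\mathcal T\subseteq\mathbb R^m$. An *axis martingale from $v$ into $\mathcal T$* is a finitely branching tree, with positive transition probabilities and a bounded labelling by points of $\mathbb R^m$, such that

- the root is labelled $v$, all leaves are labelled in $\mathcal T$, and a leaf is reached almost surely;
- the label of each inner node is the expected label of its children;
- for each inner node there is one coordinate outside of which all its children agree with it.

It is *binary* if no node has more than two children. A *box* is a set
$$\Big\{a+\sum_u t_u u:\ 0\le t_u\le\rho_u\Big\},$$
where $a$ and the numbers $\rho_u>0$ are rational, and the *generators* $u$ are nonzero vectors in $\{0,1,2\}^m$ with pairwise disjoint supports. This section proves the following statement.

**Proposition 3.** *There are a $\Sigma^1_1$-complete set $S\subseteq\mathbb N$, a finite union of boxes $\mathcal T\subseteq[-1,1]^m$ and a computable sequence of rational points $v_n\in[-1,1]^m$ with the following properties. If $n\in S$, there is a binary axis martingale from $v_n$ into $\mathcal T$. If $n\notin S$, there is no axis martingale from $v_n$ into $\mathcal T$.*

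### The machine

By Kleene's normal form [12], there is a $\Sigma^1_1$-complete set
$$S=\{n:\exists f\,\forall j\ P(n,f(0),\dots,f(j))\}$$
with $P$ decidable. Counter machines can evaluate $P$ [10]. Consider a nondeterministic counter machine that guesses the values of $f$ one by one and checks $P$ after each guess. It visits an accepting location if the check succeeds and blocks otherwise. On input $n$ it has a *recurrent* run, one with infinitely many accepting visits, if and only if $n\in S$.

We may assume that the counters range over $\mathbb Z$ and that the only test is the assertion that a counter is 0, which blocks the run if it fails. Indeed, after a decrement of a counter $C$ we can verify $C\ge0$ as follows. Move any number of units from $C$ to a spare counter, assert $C=0$, move any number of units back, and assert that the spare counter is 0. A run that stays in one of these loops forever is not recurrent.

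Now represent each counter as $\log_2(Y/X)$ for two positive *registers* $X,Y$. The instructions become "halve $X$" and "assert $X=Y$". On input $n$, one register starts at $\delta2^{-n}$ and all others start at $\delta$, where $\delta$ is fixed below. We may halve all registers at any point without affecting the counters.

We store each register $X$ in three *data coordinates* $X_1,X_2,X_3$ and describe the program by a finite directed graph of *phases*. Locations and assertions become *rest phases*. An instruction to halve $X$ becomes a chain of *work phases* $(X,1)\to(X,2)\to(X,3)$ between two rest phases, where $(X,i)$ halves its *moving coordinate* $X_i$. By inserting instructions that halve all registers, we can ensure that

- the graph has no cycle of length 1 or 2;
- the initial phase and the accepting phases are rest phases without an assertion, each followed by a work phase;
- for some $L$, every path of $L$ phases halves every data coordinate.

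Fix a rational $\delta>0$ with $6L\delta<1$.

To each phase $q$ we attach a closed convex cone $Z_q$ of nonnegative data vectors. In a rest phase, the three copies of each register are equal, and the assertion holds if there is one. In a work phase for $X$, the copies of each other register are equal, and
$$(X,1):\ X_2=X_3\le2X_1,\qquad (X,2):\ 2X_1=X_3\le2X_2,\qquad (X,3):\ X_1=X_2\le X_3 .$$
Two facts follow by inspection.

- **(Z1)** If two points of $Z_q$ differ in exactly one coordinate, it is the moving coordinate of $q$.
- **(Z2)** For an edge $q\to r$, the cone $Z_q\cap Z_r$ is generated by vectors with entries in $\{0,1,2\}$ whose supports are disjoint and have size at least 3. So no two of its points differ in exactly one coordinate. If $q$ is a rest phase, the entries are in $\{0,1\}$.

A *configuration* is a pair $(q,z)$ with $z\in Z_q$. Let $z'$ be $z$ with the moving coordinate halved if $q$ is a work phase, and let $z'=z$ otherwise. The *successors* of $(q,z)$ are the pairs $(r,z')$ with $q\to r$ and $z'\in Z_r$.

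We only consider configurations reachable from an initial one. For these we have $z'\in Z_q$, and in a work phase the moving coordinate of $z'$ has the least value that $Z_q$ permits. After $j$ steps, all data coordinates lie in $(0,\delta2^{-\lfloor j/L\rfloor}]$.

### The target set

A point of $\mathbb R^m$ is a pair $(c,z)$, where $z$ is a data vector and $c$ has one coordinate $c_q$, a *flag*, for each phase $q$. Let $e_q$ be the corresponding unit vector. For each $q$, fix a data coordinate that $q$ does not move, and write $\lambda_q(z)$ for its value. A configuration is represented by
$$v(q,z)=(\lambda_q(z)e_q,\ z),$$
and $v_n$ represents the initial configuration on input $n$.

Put $\theta_q(z)=2\lambda_q(z)$ if $q$ is accepting, and $\theta_q(z)=1$ otherwise. The set $\mathcal T$ consists of the following points, for each edge $q\to r$ and each $z\in Z_q\cap Z_r$ with coordinates at most $\frac12$:

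- **(T1)** $(\lambda_q(z)e_q,\ \tilde z)$ if $q$ is a work phase, where $\tilde z$ is $z$ with the moving coordinate set to 1;
- **(T2)** $(\lambda_q(z)e_q-e_r,\ z)$;
- **(T3)** $(\theta_q(z)e_q+\lambda_r(z)e_r,\ z)$.

By (Z2), each edge and each type contributes one box in $[-1,1]^m$. If all data coordinates are positive, the flags reveal the type: a point of type (T1) has one nonzero flag, one of type (T2) has a negative flag, and one of type (T3) has two positive flags.

**Lemma 4.** *Every label $(c,z)$ of an axis martingale into $\mathcal T$ has the following properties.*

- **(I0)** *Flags lie in $[-1,1]$ and data coordinates lie in $[0,1]$.*
- **(I1)** *For each $q$, we have $c_q=0$ or $z\in Z_q$.*
- **(I2)** *At most two flags are nonzero.*
- **(I3)** *For some $q$, we have $c_q\ge\lambda_q(z)$.*
- **(I4)** *If $q\ne r$ and $q\to r$ is not an edge, then $c_q=0$ or $c_r\ge0$.*
- **(I5)** *If $q\to r$ is an edge, then $c_q=0$ or $c_r\le\lambda_r(z)$.*

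*Proof.* All points of $\mathcal T$ have these properties; for (I5), recall that there are no cycles of length 2. Property (I0) defines a closed convex set, so it passes from the leaves to all nodes. The others state that the functions
$$|c_q|\operatorname{dist}(z,Z_q),\quad |c_qc_rc_s|,\quad \prod_q(\lambda_q(z)-c_q)^+,\quad |c_q|(-c_r)^+,\quad |c_q|(c_r-\lambda_r(z))^+$$
vanish, for the relevant distinct phases $q,r,s$.

These functions are continuous, nonnegative and convex in each coordinate separately. For the third one, this uses that a product of nonnegative, non-decreasing convex functions of one variable is convex. Each function thus turns the martingale into a bounded nonnegative submartingale that vanishes at the leaves. By optional stopping, it vanishes at every node. ∎

**Lemma 5.** *Let a node of an axis martingale into $\mathcal T$ be labelled $v(q,z)$, where $(q,z)$ is reachable and all coordinates of $z$ are at most $\gamma\le\delta$. From this node, a node representing a successor of $(q,z)$ is reached with positive probability. If $q$ is not accepting, the probability is at least $1-3\gamma$.*

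*Proof.* A step that changes a coordinate lowers it in one child and raises it in another. To show that a coordinate cannot change, it is therefore enough to exclude one direction. We follow the process through three stages. Each ends almost surely, because the whole process does.

*Stage 1.* This stage occurs only if $q$ is a work phase. Let $i$ be the moving coordinate and $t$ its current value, initially $z_i$. While $t>z_i/2$, no other coordinate can change:

- The other data coordinates are fixed by (I1) and (Z1).
- The flag $c_q$ cannot decrease, by (I3).
- By (I4) and (I1), another flag $c_r$ can become negative only if $q\to r$ and the data vector lies in $Z_q\cap Z_r$. This requires $t=z_i/2$.

By (I0) and (I1), $t$ stays in $[z_i/2,1]$. The only point of $\mathcal T$ on this segment has $t=1$. Since $t$ has mean at most $\gamma$, the process arrives at $(\lambda_q(z')e_q,z')$ with probability at least $1-\gamma$.

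*Stage 2.* At $(\lambda_q(z')e_q,z')$ the data cannot change, by (I1), (Z1) and the minimality of the moving coordinate. Nor can $c_q$, by (I3). As before, a flag $c_r$ with $r\neq q$ can change only if $(r,z')$ is a successor of $(q,z)$. The children then have the form
$$(\lambda_q(z')e_q+te_r,\ z')\qquad\text{with }-1\le t\le\lambda_r(z'),$$
by (I0) and (I5).

If $t\ne0$ and $t<\lambda_r(z')$, only $c_r$ can change: the data are fixed by (I1) and (Z2), the flag $c_q$ by (I3), and the remaining flags by (I2). If $t$ returns to 0, another successor may be tried. The stage ends either at a leaf, where $t=-1$, or with $t=\lambda_r(z')\le\gamma$ for some successor $(r,z')$. The sum of the flags other than $c_q$ has mean 0, so the first case has probability at most $\gamma$.

*Stage 3.* We are now at $(te_q+\lambda_r(z')e_r,\ z')$ with $t=\lambda_q(z')$. While $t>0$, only $c_q$ can change: the data are fixed by (I1) and (Z2), the flag $c_r$ by (I5), and the remaining flags by (I2). By (I0) and (I4), $t$ stays in $[0,1]$. The stage ends either at a leaf, where $t=\theta_q(z')$, or with $t=0$, that is, at $v(r,z')$. The first case has probability $\lambda_q(z')/\theta_q(z')$. This is $\frac12$ if $q$ is accepting and at most $\gamma$ otherwise. ∎

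*Proof of Proposition 3.* Let $n\in S$ and take a recurrent run. For each of its steps, perform each of the stages above as a single split between the two endpoints named there. One endpoint lies in $\mathcal T$ and becomes a leaf. Stage 3 of each accepting phase stops the process with probability $\frac12$, so a leaf is reached almost surely.

Conversely, take an axis martingale from $v_n$ into $\mathcal T$, and a node that represents a configuration reachable on input $n$. Apply Lemma 5 repeatedly from this node. Suppose that no node obtained in this way represents an accepting configuration. Then the process passes through infinitely many configurations with probability at least
$$1-\sum_{j\ge0}3\delta2^{-\lfloor j/L\rfloor}=1-6L\delta>0,$$
although it stops almost surely. So some sequence of successors leads to a node that represents an accepting configuration. By Lemma 5 we can take one further step and repeat the argument. This produces a recurrent run, whence $n\in S$. ∎

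## 5 Boolean Matrices

A vertex of a mixing graph keeps only one probability constant, whereas a step of an axis martingale keeps all coordinates but one constant. Moreover, labels are just sets of sinks, whereas $\mathcal T$ has rational parameters. The three lemmas of this section bridge these gaps.

We work with symmetric $d\times d$ matrices, where $d=7m$. We write $\langle X,Y\rangle=\operatorname{tr}(XY)$, use $\|\cdot\|$ for the operator norm, and denote the adjugate by $\operatorname{adj}$. The *roots* are the rank-one matrices
$$R^\pm_{\{i,j\}}=\tfrac12(e_i\pm e_j)(e_i\pm e_j)^{\mathsf T}\qquad(i\ne j).$$
The *atoms* are the matrices $2e_ie_i^{\mathsf T}$ and $\frac12ss^{\mathsf T}$ for $s\in\{\pm1\}^d$. The atoms span the symmetric matrices, and $I$ is a combination of all of them with positive rational coefficients. We call $0$, $I$ and the atoms *Boolean*. Each Boolean matrix $T$ is positive semidefinite and satisfies $\langle R,T\rangle\in\{0,1\}$ for every root $R$.

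From now on, each sink $\omega$ of a mixing graph carries a Boolean matrix $T_\omega$ and a rational *weight*. Given a balanced policy and a possible path $h$, let $A_h$ be the conditional expectation of the matrix and $W_h$ that of the weight. For the initial path we write $A$ and $W$; these are linear functions of the outcome. For a root $R$, an *$R$-vertex* is a vertex with label $\{\omega:\langle R,T_\omega\rangle=1\}$. Balance at an $R$-vertex means precisely that $\langle R,A_h\rangle$ does not change.

For positive semidefinite $A$, define
$$\Psi(A)=(\det A)^{1/(d-1)},$$
and for positive definite $A$, define $N(A)=\Psi(A)A^{-1}$. For every positive definite $X$ we have
$$\Psi(\operatorname{adj}X)=\det X,\qquad N(\operatorname{adj}X)=X .$$

**Lemma 6.** *Let $R$ be a root.*

*(a) For every symmetric $X$, the functions $\det(X+tR)$ and $\operatorname{adj}(X+tR)$ are affine in $t$, and $\langle R,\operatorname{adj}(X+tR)\rangle$ is constant.*

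*(b) Let $A=\sum_j\mu_jA_j$ be a convex combination of positive semidefinite matrices, with $\mu_j>0$ and $\langle R,A_j\rangle=\langle R,A\rangle$ for all $j$. Then $\Psi(A)\ge\sum_j\mu_j\Psi(A_j)$. If equality holds and all $A_j$ are positive definite, then $N(A)=\sum_j\mu_jN(A_j)$, and each $N(A_j)-N(A)$ is a multiple of $R$.*

*Proof.* (a) Since $R$ has rank one, every minor of $X+tR$ is affine in $t$. The third function is the derivative of the first.

(b) If $A$ is singular, so is every $A_j$, and there is nothing to prove. Otherwise write $R=uu^{\mathsf T}$. The statement makes sense for every nonzero $u$. It is invariant under replacing each $A_j$ by $QA_jQ^{\mathsf T}$ and $u$ by $Q^{-\mathsf T}u$, where $|\det Q|=1$. So we may assume that $A=aI$ and that $u$ is a multiple of $e_1$.

Then each $A_j$ has top left entry $a$. Let $t_j$ be the mean of its other diagonal entries, so that $\sum_j\mu_jt_j=a$. Hadamard's inequality and the AM–GM inequality give $\Psi(A_j)\le a^{1/(d-1)}t_j$. Averaging proves the inequality.

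If equality holds and the $A_j$ are positive definite, then $A_j=\operatorname{diag}(a,t_j,\dots,t_j)$. Hence $N(A_j)=a^{1/(d-1)}\operatorname{diag}(t_j/a,1,\dots,1)$, which gives both claims. ∎

Our next gadget acts as a sink whose matrix need not be Boolean. Let $T_0=T_1=T_2=I$, let $T_3,\dots,T_{k-1}$ be the atoms, and let $T_k=0$. The *comb* is the following mixing graph.

- It has sinks $\omega_0,\dots,\omega_k$ with matrices $T_0,\dots,T_k$, and a sink $\omega_*$ with matrix 0.
- For $1\le j\le k$, it has a vertex $g_j$ with label $\{\omega_0,\omega_j\}$ and successors $g_{j-1}$ and $g_j'$, where $g_0=\omega_0$.
- The vertex $g'_j$ is free and has successors $\omega_j$ and $\omega_*$.
- Paths start at $g_k$.

The following lemma is proved in the appendix.

**Lemma 7.** *For every $C_0$ and every sufficiently small rational $\varepsilon>0$, the following holds. Let $A^*$ be a rational symmetric matrix with $\|A^*-\varepsilon I\|\le C_0\varepsilon^2$ such that $\Psi(A^*)$ is rational. Then the sinks of the comb can be given rational weights such that*

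*(a) every outcome satisfies $W\le\Psi(A)$, with equality only if $A=A^*$;*

*(b) some outcome satisfies $A=A^*$ and $W=\Psi(A^*)$.*

It remains to describe boxes by roots. For $1\le i\le m$ let $f_i=\{2i-1,2i\}$, and define the injective linear map
$$M(v)=\sum_{i=1}^m v_iR^+_{f_i}\qquad(v\in\mathbb R^m).$$

**Lemma 8.** *For every box $B$ with base point $a$, there are roots $R_1,\dots,R_\ell$ and rationals $\alpha_1,\dots,\alpha_\ell$ such that, for all $v\in\mathbb R^m$,*
$$v\in B\iff M(v)=M(a)+\sum_j\beta_j\alpha_jR_j\ \text{ for some }\beta\in[0,1]^\ell .$$

*Proof.* After rescaling, each generator $u$ has an entry 1. For each $u$ we build a graph $\Gamma_u$ with edge values $g$. Its edges are the pairs $f_i$ with $u_i\ne0$, for which $g(f_i)=u_i$, together with some *new* edges. It uses five further vertices $o_1,\dots,o_5$ from $\{2m+1,\dots,7m\}$, and has three parts:

- an odd cycle that starts and ends at $o_1$ with a new edge, in which new edges of value $-1$ alternate with the $f_i$ with $u_i=1$;
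- a new edge $o_1o_2$ of value 2, followed by a path from $o_2$ to $o_3$ that starts and ends with a new edge, in which new edges of value $-2$ alternate with the $f_i$ with $u_i=2$ (a single new edge if there is no such $i$);
- a triangle $o_3o_4o_5$ of new edges, with value 1 on the two edges at $o_3$ and value $-1$ on the third.

There are at most $m$ generators, so these graphs can be chosen vertex-disjoint. The values sum to 0 at every vertex. Any other assignment of values to $\Gamma_u$ with this property is determined by its value on one edge of the cycle, so it is a multiple of $g$.

Our list contains $R_e^-$ for every edge $e$ of each $\Gamma_u$, and $R_e^+$ for every new edge, each with coefficient $\alpha=-\rho_ug(e)$. Since $R^+_{\{i,j\}}+R^-_{\{i,j\}}=e_ie_i^{\mathsf T}+e_je_j^{\mathsf T}$, we have
$$\sum_{e\in\Gamma_u}g(e)(R_e^++R_e^-)=0.$$
So the terms $\alpha_jR_j$ that belong to $\Gamma_u$ sum to $\rho_uM(u)$. Taking $\beta_j=t_u/\rho_u$ for these terms proves the implication from left to right.

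Conversely, let $M(v-a)=\sum_j\beta_j\alpha_jR_j$, and let $y(e)$ be the coefficient of $R_e^-$ on the right. Compare off-diagonal entries. For a new edge $e$, the coefficient of $R_e^+$ is also $y(e)$. Moreover, $(v-a)_i=-y(f_i)$ if $f_i$ belongs to one of the graphs, and $(v-a)_i=0$ otherwise.

It follows that $\sum_ey(e)(R_e^++R_e^-)=0$, so $y$ sums to 0 at every vertex. Hence $y=-t_ug$ on $\Gamma_u$ for some $t_u$, and $t_u\in[0,\rho_u]$ because $\beta\in[0,1]^\ell$. Thus $v=a+\sum_ut_uu\in B$. ∎

## 6 Undecidability

Let $\mathcal T\subseteq[-1,1]^m$ be a finite union of boxes, where $m\ge2$, and apply Lemma 8 to each box. For a rational $\eta>0$, put
$$\varepsilon=\eta^{d-1},\qquad J(X)=\eta(I+\varepsilon X).$$
All matrices to which we apply $J$ lie in a bounded set that does not depend on $\eta$. On this set, $\operatorname{adj}J(X)=\varepsilon I+O(\varepsilon^2)$. Fix $\eta$ so small that $J(X)$ is positive definite there and that Lemma 7 applies to $\operatorname{adj}J(X)$ whenever $X$ is rational.

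We define a mixing graph $H$ with three layers.

1. The *main vertices* are $w_1,\dots,w_m$, where $w_i$ is an $R^+_{f_i}$-vertex. Paths start at $w_1$. Each main vertex has an edge to every main vertex and to the top of every box gadget.
2. The *gadget* of a box is a complete binary tree of depth $\ell$, whose vertices at depth $j-1$ are $R_j$-vertices. Here $a$, $\ell$, $R_j$ and $\alpha_j$ are as in Lemma 8.
3. At the leaf $\beta\in\{0,1\}^\ell$ of this tree starts a separate copy of the comb, weighted according to Lemma 7 for
$$A^*=\operatorname{adj}J\Big(M(a)+\sum_j\beta_j\alpha_jR_j\Big).$$

For $v\in[-1,1]^m$, consider the following linear conditions on an outcome of $H$:
$$A=\operatorname{adj}J(M(v)),\qquad W=\det J(M(v)).\tag{1}$$

**Lemma 9.** *If there is a binary axis martingale from $v$ into $\mathcal T$, then some outcome of $H$ satisfies (1). If some outcome satisfies (1), then there is an axis martingale from $v$ into $\mathcal T$.*

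*Proof.* Given a binary axis martingale, we define a policy that follows it. At an inner node that changes coordinate $i$, the policy moves to $w_i$ with probability 1, and from there to $w_1$ or $w_2$ with the probabilities of the children. At a leaf with label $v'$, it moves to the gadget of a box containing $v'$. There it takes a vector $\beta\in[0,1]^\ell$ for $v'$ from Lemma 8 and chooses the $j$th bit to be 1 with probability $\beta_j$. In the comb it follows Lemma 7(b).

To each possible path $h$ up to the entry into a comb we attach a matrix $X_h$. At main vertices, $X_h$ is the image under $M$ of the current label. In a gadget, $X_h=M(a)+\sum_j\beta_j\alpha_jR_j$, where each $\beta_j$ is replaced by the $j$th bit once that bit has been chosen. Then $X_h$ is a bounded martingale whose increments at an $R$-vertex are multiples of $R$.

By Lemma 6(a), $\operatorname{adj}J(X_h)$ and $\det J(X_h)$ are bounded martingales too. They equal $A_h$ and $W_h$ on entry into a comb, which happens almost surely. So they equal $A_h$ and $W_h$ at all earlier paths. This gives (1), and the last part of Lemma 6(a) shows that the policy is balanced.

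Conversely, take a balanced policy whose outcome satisfies (1). Consider the possible paths up to and including the entry into a comb, and put
$$F_h=\Psi(A_h)-W_h .$$
Before that entry, every vertex is an $R$-vertex for some root $R$. By Lemma 6(b), $F_h$ is a bounded supermartingale. A comb is entered almost surely, and at that moment $F_h\ge0$ by Lemma 7(a). By optional stopping, $F_h\ge0$ for all paths under consideration. Initially $F_h=0$, by (1). Induction on the length of $h$ now shows that $F_h=0$ throughout, and that every application of Lemma 6(b) is an equality.

By Lemma 7(a), $A_h=A^*$ whenever a comb is entered. So every $A_h$ lies in the convex hull of finitely many positive definite matrices. By the equality case of Lemma 6(b), $N(A_h)$ is a bounded martingale whose increments at an $R$-vertex are multiples of $R$. Its initial value is $J(M(v))$.

Up to the entry into a gadget, we therefore have $N(A_h)=J(M(v_h))$ for a bounded martingale $v_h$ that starts at $v$ and changes only coordinate $i$ at $w_i$. On entry into the gadget of a box $B$, the matrix $N(A_h)$ is a convex combination of the matrices $N(A^*)$ at the leaves of that gadget. By Lemma 8, $v_h\in B$. Hence the points $v_h$ form an axis martingale from $v$ into $\mathcal T$. ∎

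We can now prove our main result.

**Theorem 10.** *There is a turn-based reachability game $\mathcal G$, without chance moves, such that*
$$\{\bar x\in\mathbb Q^\Pi:\ \mathcal G\text{ has a Nash equilibrium with payoff}\ge\bar x\}$$
*is $\Sigma^1_1$-complete. The corresponding set for subgame-perfect equilibria is $\Sigma^1_1$-hard. In particular, NE is $\Sigma^1_1$-complete both for turn-based reachability games and for turn-based terminal-reward games.*

*Proof.* The upper bound is Proposition 1. For the lower bound, take $S$, $\mathcal T$ and $v_n$ from Proposition 3, and build $H$ from $\mathcal T$. By Lemma 9, $n\in S$ if and only if some outcome of $H$ satisfies (1) for $v=v_n$.

Condition (1) is a system $Up=b_n$, where the rational matrix $U$ does not depend on $n$ and the rational vector $b_n$ is computable from $n$. Let $\mathcal G$ be the game that Proposition 2 provides for $H$ and $U$. Then $n\mapsto\bar x(b_n)$ reduces $S$ to both sets. ∎

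Equilibria of this game can be very hard to describe.

**Corollary 11.** *For some rational vector $\bar x$, the game $\mathcal G$ has a Nash equilibrium with payoff $\ge\bar x$, but no such equilibrium is hyperarithmetical. In particular, none is computable.*

*Proof.* By Kleene's theorem on restricted quantification [11], an existential quantifier over hyperarithmetical functions, applied to an arithmetical condition, defines a $\Pi^1_1$ set. By Proposition 1, the thresholds met by hyperarithmetical equilibria thus form a $\Pi^1_1$ subset of the set in Theorem 10. The latter set is not $\Pi^1_1$. ∎

Restricting the players to finite memory does not make the problem decidable.

**Corollary 12.** *There is a turn-based reachability game for which it is undecidable, given a rational vector $\bar x$, whether some finite-state Nash equilibrium has payoff $\ge\bar x$.*

*Proof.* In Section 4, use a machine that can reach an accepting location on input $n$ if and only if the $n$th Turing machine halts. Redefine $\theta_q(z)=\lambda_q(z)$ for accepting phases $q$. The set $\mathcal T$ is still a finite union of boxes. Lemma 4 is unaffected, and so is Lemma 5 for non-accepting phases.

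If no accepting configuration is reachable, the estimate in the proof of Proposition 3 shows that there is no axis martingale from $v_n$ into $\mathcal T$. Then no equilibrium at all meets the thresholds $\bar x(b_n)$.

If an accepting configuration is reachable, follow a run to it. Stage 2 of the accepting phase now ends in $\mathcal T$, so we obtain a finite binary axis martingale. The policy built in Lemma 9 then has finitely many possible paths, and Proposition 2 gives a finite-state equilibrium. ∎

## 7 Conclusion

We have shown that randomised strategies alone make NE undecidable, with no need for general rewards, chance moves or concurrency. For turn-based terminal-reward games we have determined the exact degree of the problem. Since reaching a terminal target is a special case of a Büchi, parity or limit-average objective, the lower bound carries over to turn-based games with these objectives. We have made no attempt to economise on players, and we leave open how many are needed for undecidability in turn-based reachability games without chance moves.

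## Appendix

We prove Lemma 7, whose statement we first recall.

**Lemma 7.** *For every $C_0$ and every sufficiently small rational $\varepsilon>0$, the following holds. Let $A^*$ be a rational symmetric matrix with $\|A^*-\varepsilon I\|\le C_0\varepsilon^2$ such that $\Psi(A^*)$ is rational. Then the sinks of the comb can be given rational weights such that (a) every outcome satisfies $W\le\Psi(A)$, with equality only if $A=A^*$, and (b) some outcome satisfies $A=A^*$ and $W=\Psi(A^*)$.*

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $C_0$ and may change from line to line. The same applies to the constants in $O(\cdot)$.

For an outcome of the comb, put $x_0=\Pr(\omega_0)$ and $x_j=\Pr(\{\omega_0,\omega_j\})$ for $1\le j\le k$. Then $0\le x_0\le x_j\le1$ and
$$A=(x_1+x_2-x_0)I+\sum_{j\ge3}(x_j-x_0)T_j.\tag{2}$$

**Lemma 13.** *Every outcome of the comb satisfies $x_0^{k-1}=x_1\cdots x_k$. Conversely, every solution of this equation with $0<x_0\le x_j$ for all $j$ belongs to an outcome.*

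*Proof.* Let $\tau_j$ be the probability of moving from $g_j$ to $g_{j-1}$, so that $x_0=\tau_1\cdots\tau_k$. If $g_j$ is reached with positive probability and $\tau_j>0$, balance at $g_j$ gives $x_j=x_0/\tau_j$. This proves the equation if all $\tau_j$ are positive.

Otherwise, let $j$ be the largest index with $\tau_j=0$. Then $x_0=0$. Moreover $x_i=0$ for $i>j$ by the formula just given, and $x_i=0$ for $i<j$ because $g_i$ is not reached. So both sides vanish.

For the converse, put $\tau_j=x_0/x_j$, and move from $g_j'$ to $\omega_j$ with probability $\tau_1\cdots\tau_{j-1}$. This policy is balanced. The equation gives $\tau_1\cdots\tau_k=x_0$, so the policy realises the given numbers. ∎

We first find an outcome with $A=A^*$. The atoms span the symmetric matrices, and $I$ is a positive combination of all of them. So we can write
$$A^*=sI+\sum_{3\le j<k}a_jT_j$$
with rationals $s=\varepsilon+O(\varepsilon^2)$ and $0\le a_j\le C_1\varepsilon^2$, for a constant $C_1$. Fix a positive integer $K$ with $(1+C_1/K)^k\le K$, and put
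$$x_0^*=K\varepsilon^2,\qquad x_1^*=x_2^*=\tfrac12(s+x_0^*),\qquad x_j^*=x_0^*+a_j\quad(3\le j<k).$$
Define $x_k^*$ by the equation in Lemma 13. For small $\varepsilon$ we have $x_0^*\le\varepsilon/4\le x_1^*\le\varepsilon$, and hence
$$\frac{x_k^*}{x_0^*}=\frac{x_0^*}{(x_1^*)^2}\prod_{3\le j<k}\frac{x_0^*}{x_j^*}\in[1,16K].$$
So the rational vector $x^*$ belongs to an outcome, which has $A=A^*$ by (2). Also, $x_0^*\le x_j^*\le Cx_0^*$ for all $j\ge3$.

Now take an arbitrary outcome, and put $\xi_j=x_j/x_j^*$. Then $\xi_0^{k-1}=\xi_1\cdots\xi_k$. Define
$$\rho=\frac{\xi_1+\xi_2}2,\qquad D=\max_{1\le j\le k}|\xi_j-1|,\qquad \varphi=\min(D,D^2),\qquad p=\frac d{d-1},$$
and
$$G=\sum_{j=1}^k\xi_j-(k-1)\xi_0-1,\qquad \Lambda=\frac{\operatorname{tr}((A^*)^{-1}A)-1}{d-1},\qquad E=\frac{\Psi(A)}{\Psi(A^*)}-\Lambda .$$
Note that $\rho\le4/\varepsilon$, that $|\rho-1|\le D$, and that $1<p<2$. We bound $G$ and $E$ from below in such a way that each bound compensates for the negative term in the other.

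**Lemma 14.** $G\ge\varphi/24-2(\rho-1)^2$.

*Proof.* The $k-1$ numbers $\xi_1\xi_2,\xi_3,\dots,\xi_k$ have geometric mean $\xi_0$. Put
$$\Delta=\xi_1\xi_2+\sum_{j\ge3}\xi_j-(k-1)\xi_0 .$$
Replacing two of these numbers by their geometric mean and then applying AM–GM gives $\Delta\ge(\sqrt{\xi_j}-\sqrt{\xi_1\xi_2})^2$ for each $j\ge3$.

Let $V=(\xi_1-1)^2+(\xi_2-1)^2$. Since $G=\Delta-(\xi_1-1)(\xi_2-1)$, we have
$$G+2(\rho-1)^2=\Delta+V/2 .$$
As $\sqrt{\xi_1\xi_2}$ lies between $\xi_1$ and $\xi_2$, we get $|\sqrt{\xi_j}-1|\le\sqrt\Delta+\sqrt V$ for $j\ge3$. The same holds for $j=1,2$, because $|\sqrt{\xi_j}-1|\le|\xi_j-1|$. For an index $j$ that attains $D$, it follows that
$$4(\Delta+V/2)\ge(\sqrt{\xi_j}-1)^2=\frac{D^2}{(\sqrt{\xi_j}+1)^2}\ge\frac{D^2}{2D+4}\ge\frac\varphi6 .$$
This is the claim. ∎

**Lemma 15.** $E\ge c\,\varepsilon^{2-p}(\rho-1)^2-C\varepsilon\varphi$.

*Proof.* We have $|\xi_0-1|\le CD$. For $D\le\frac12$ this follows from $\xi_0^{k-1}=\xi_1\cdots\xi_k$, and otherwise from $\xi_0\le x_3/x_0^*\le C\xi_3$.

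When we compute $A-\rho A^*$ from (2), the terms with $x_1$ and $x_2$ cancel, because $x_1^*=x_2^*$. All other $x_j^*$ are $O(\varepsilon^2)$, so $\|A-\rho A^*\|\le C\varepsilon^2D$. Hence the eigenvalues of $(A^*)^{-1}A$ are nonnegative numbers $\rho+y_1,\dots,\rho+y_d$ with
$$Y:=\max_i|y_i|\le C\varepsilon D .$$
In these terms,
$$E=\prod_i(\rho+y_i)^{1/(d-1)}-p\rho+(p-1)-\frac{\sum_iy_i}{d-1}.$$
Fix a constant $\rho_0\ge2$ such that $(t/8)^p\ge2pt$ for all $t\ge\rho_0$.

*Case $\rho\ge\rho_0$.* In the positive semidefinite order, (2) gives
$$A\succeq\tfrac12(x_1+x_2)I\succeq\tfrac14\rho\varepsilon I\succeq\tfrac18\rho A^*.$$
So $E\ge\frac12(\rho/8)^p-pY$. Since $\rho\le4/\varepsilon$, we have $\rho^p\ge(\varepsilon/4)^{2-p}(\rho-1)^2$. Since $D\ge1$, we have $Y\le C\varepsilon\varphi$. The claim follows.

*Case $\rho<\rho_0$.* Let $h(t)=t^p-pt+p-1$. Then $h(1)=h'(1)=0$, and $h''\ge c$ on $(0,\rho_0]$. So $h(\rho)\ge c(\rho-1)^2$, and it suffices to show that $E-h(\rho)\ge-C\varepsilon\varphi$.

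If $D\ge\frac12$, then $\varphi\ge D/2$, and
$$E-h(\rho)\ge((\rho-Y)^+)^p-\rho^p-pY\ge-p(\rho_0^{p-1}+1)Y\ge-C\varepsilon\varphi .$$
If $D<\frac12$, then $\rho\in[\frac12,\frac32]$, and $Y\le\frac14$ for small $\varepsilon$. Taylor expansion in $y$ gives
$$E-h(\rho)=(\rho^{p-1}-1)\frac{\sum_iy_i}{d-1}+O(Y^2)=O(\varepsilon D^2),$$
and here $D^2=\varphi$. ∎

*Proof of Lemma 7.* Let $c$ and $C$ be the constants of Lemma 15, with $C$ an integer, and put $\kappa=24(C+1)\varepsilon$. The quantity
$$W=\Psi(A^*)\,(\Lambda-\kappa G)$$
is an affine function of the outcome with rational coefficients. It is therefore the expected weight for suitable rational weights on the sinks. By Lemmas 14 and 15,
$$\frac{\Psi(A)-W}{\Psi(A^*)}=E+\kappa G\ge(c\,\varepsilon^{2-p}-2\kappa)(\rho-1)^2+\varepsilon\varphi .$$
Since $2-p<1$, the first coefficient is nonnegative for small $\varepsilon$. Thus $W\le\Psi(A)$. Equality forces $D=0$, hence $x=x^*$ and $A=A^*$. This proves (a).

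For an outcome with $x=x^*$ we have $A=A^*$, $\Lambda=1$ and $G=0$, which proves (b). ∎
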